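\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ARE}{\mathrm{ARE}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bS}{\boldsymbol{S}}
\begin{document}

\title{\textbf{The exact price of convexity for robust Wald-type tests in Poisson regression with random design}}
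\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust Wald-type tests for Poisson regression, such as those based on the density power divergence, rest on losses that may have several local minima. We determine how much efficiency must be given up to use a convex loss instead. The losses considered are differentiable and conditionally Fisher consistent, and their gradients are bounded in the response by a square integrable function of the covariates. The covariates have all exponential moments. The tested covariate is symmetric, independent of the others, and treated symmetrically by the loss.

For any set of nuisance slopes, we find exactly the best asymptotic efficiency that can be guaranteed over these slopes and all intercepts. For $q$ independent standard normal nuisance covariates with slopes in $[-a,a]$, $a\le2$, it is $\{(1+e^{-a^2/2})/2\}^q$. At a fixed nonnegative intercept, with IID symmetric covariates and slopes $\pm a$, we find the exact exponential trade-off, as $q$ grows, between efficiency and sensitivity to outlying responses. It is Gallager's random coding exponent. Without convexity, any efficiency below one is attainable in that setting with a sensitivity bounded in $q$.
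\end{abstract}

\section{Introduction\label{sec1}}

A robust test should resist outliers and lose little power on pure data. It is also desirable that its estimator minimize a convex loss, because every root of the estimating equation is then a global minimizer. In normal linear regression with known scale and outliers in the response, these aims are compatible. The loss of Huber (1964) is convex, its derivative is bounded, and it can be tuned to any efficiency close to one, whatever the design and the coefficients. In this paper we show that Poisson regression with the logarithmic link behaves very differently, and we measure the difference.

Basu, Ghosh, Mandal, Martin and Pardo (2018) developed Wald-type tests for generalized linear models (GLMs) with random design from the minimum density power divergence estimator (MDPDE), following the fixed design study of Ghosh and Basu (2016). Their main example is Poisson regression with normal covariates, for which they report high efficiency and good stability under outlying counts. They close by noting that the loss can have several local minima, so that many starting values are needed, and they leave the computation as an open issue. It is natural to ask whether their efficiency and robustness could be kept with a convex loss.

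Earlier work does not answer this question. Stefanski et al.\ (1986) and K\"unsch et al.\ (1989) optimized efficiency in GLMs under a bound on the influence function, with no requirement of convexity. The Poisson score of Cantoni and Ronchetti (2001) uses Huber's function, but multiplies it by the square root of the mean, so that its loss is not convex for large counts. Valdora and Yohai (2014, 2026) use bounded losses and start from subsamples, and Agostinelli et al.\ (2019) study the choice of the starting value. The closest work that we know is that of Feng et al.\ (2024), who found the most efficient convex loss in linear regression. There the price of convexity does not depend on the design, and it vanishes when the error density is log-concave. Compton and Schramm (2026) give a barrier for convex losses in planted linear regression. In our problem the likelihood is log-concave and its own loss is convex and efficient. A price arises only when convexity is combined with robustness, and it depends strongly on the design.

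To describe the results, let $(Y,\bX)$ follow the Poisson regression model with mean $\mu=e^{\theta}$, $\theta=\bx^T\bbeta$, and write
\[
\bx=(1,\bu^T,z)^T,\qquad \bbeta=(\beta_0,\bb^T,\beta_z)^T,\qquad \bu,\bb\in\mathbb{R}^q .
\]
From independent and identically distributed (IID) observations we test
\begin{equation}
H_0:\beta_z=0\quad\text{versus}\quad H_1:\beta_z\neq0. \label{hyp}
\end{equation}
Throughout, the distribution $G$ of $\bX$ has an everywhere finite moment generating function, and $\E[\bX\bX^T]$ is nonsingular. The tested covariate $Z$ is symmetric about zero, has unit variance and is independent of $\bU$. Examples are a randomized treatment coded as $\pm1$ and one coordinate of a standard normal design. Put
\[
g_{\bb}(\bu)=\frac{e^{\bu^T\bb}}{\E e^{\bU^T\bb}},\qquad r_{\bb}=\sqrt{g_{\bb}},
\]
so that $g_{\bb}$ reweights the design by the expected count. For a nonempty set $B\subset\mathbb{R}^q$ and $0\le s\le1$, define
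\begin{equation}
\Lambda_s(B)=\inf_{\pi}\ \E\Big[\Big(\sum_i\pi_i\,g_{\bb_i}(\bU)^{1/(1+s)}\Big)^{1+s}\Big], \label{Lambda}
\end{equation}
where $\pi$ runs over the probability distributions on finitely many points $\bb_i\in B$.

We consider all differentiable convex losses that are conditionally Fisher consistent, symmetric in the tested covariate, and have a gradient bounded in $y$ by a square integrable function of $\bx$. They may depend on $\bx$ in any other way, and they may be tailored to $G$ and $B$. Our results for this class are the following.

\begin{enumerate}
\item The supremum of the efficiencies that can be guaranteed over all slopes in $B$ and all intercepts is exactly $\Lambda_1(B)$ (Theorem \ref{THM:exact}). For nine independent standard normal nuisance covariates with slopes in $[-1,1]$ it is $0.139$.

\item The obstruction does not require large intercepts. Fix any value of $\E Y$. If the sensitivity of the test to outlying responses is at most $\Gamma$ for all slopes in $B$, its guaranteed efficiency is at most $2(1-s)^{-1}\Gamma^s\Lambda_s(B)$, for every $0<s<1$ (Theorem \ref{THM:trade}).

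\item For IID symmetric nuisance covariates, slopes $\pm a$ and a fixed intercept $\beta_0\ge0$, the last bound gives the exact exponential rate in $q$ at every exponential level of sensitivity (Theorem \ref{THM:exponent}). There is an explicit $C>0$ such that, with sensitivity $e^{qR}$, the best efficiency tends to zero if $R<C$ and to one if $R>C$. In the same setting a nonconvex loss has efficiency at least $1-\eta$ with sensitivity at most $7\eta^{-1}(1-\eta)^{-2}$, for every $q$ (Corollary \ref{COR:nonconvex}).
\end{enumerate}

The quantities in these answers come from information theory. If the reweighted designs are regarded as the outputs of a channel with input $\bb$, then $-\log\Lambda_s(B)$ is the function of Gallager (1965), $-\log\Lambda_1(B)$ is the cutoff rate, and $C$ is the capacity per covariate. No coding theorem is used below. Our use of H\"older's inequality is, however, in the spirit of Arimoto (1973), and the change of measure in Section \ref{sec4} is of the kind used by Shannon et al.\ (1967).

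The rest of the paper is arranged in five sections. Section \ref{sec2} defines the class of procedures, their efficiency and their sensitivity. Section \ref{sec3} gives the exact efficiency bound, and Section \ref{sec4} the trade-off with sensitivity. Section \ref{sec5} treats normal covariates and makes the comparison with the MDPDE. Section \ref{sec6} discusses the scope of the results.

\section{Convex Robust Losses under Random Design\label{sec2}}

We write $\E_\theta$ for expectation when $Y$ is Poisson with mean $\mu=e^\theta$, and $\E$ for expectation under the joint model for $(Y,\bX)$.

\subsection{The Class of Estimating Functions}

An estimator $\widehat{\bbeta}$ is obtained by solving $\sum_{i=1}^n\bPsi(y_i,\bx_i,\bbeta)=\boldsymbol{0}$.

\begin{definition}
A measurable function $\bPsi(y,\bx,\bbeta)\in\mathbb{R}^{q+2}$, continuous in $\bbeta\in\mathbb{R}^{q+2}$, is a robust estimating function if the following hold for every $\bbeta$.
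\begin{enumerate}
\item[(A1)] $\E_{\bx^T\bbeta}\bPsi(Y,\bx,\bbeta)=\boldsymbol{0}$ for every $\bx$.
\item[(A2)] $\sup_y|\bPsi(y,\bx,\bbeta)|$ is finite for every $\bx$ and square integrable under $G$.
\item[(A3)] $\bJ(\bbeta)=\E[\bPsi(Y,\bX,\bbeta)(\mu-Y)\bX^T]$ is nonsingular.
\item[(A4)] $\bPsi(y,\bS\bx,\bS\bbeta)=\bS\bPsi(y,\bx,\bbeta)$, where $\bS$ changes the sign of the last coordinate.
\end{enumerate}
The class $\mathcal{M}$ consists of those robust estimating functions that satisfy
\begin{equation}
(\bbeta-\bbeta')^T\{\bPsi(y,\bx,\bbeta)-\bPsi(y,\bx,\bbeta')\}\ge0\quad\text{for all }y,\bx,\bbeta,\bbeta'. \label{mono}
\end{equation}
\end{definition}

Condition (A1) is the conditional Fisher consistency of K\"unsch et al.\ (1989), which the MDPDE enjoys. Condition (A2) is weaker than boundedness of the influence function in $(y,\bx)$. Condition (A4) says, for a treatment covariate, that the labelling of the two arms is immaterial. The gradient of every differentiable convex loss satisfies (\ref{mono}). We begin with an elementary reduction.

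\begin{lemma}\label{LEM:ridge}
If $\bPsi$ is continuous in $\bbeta$ and satisfies (A1), (A2) and (\ref{mono}), then
\begin{equation}
\bPsi(y,\bx,\bbeta)=\chi(y,\bx,\bx^T\bbeta)\,\bx \label{ridge}
\end{equation}
for a real function $\chi(y,\bx,\theta)$ that is continuous and nondecreasing in $\theta$.
\end{lemma}

\begin{proof}
Fix $\bx$, $\bbeta$ and $\theta$. For any $\bbeta'$ with $\bx^T\bbeta'=\theta$, apply $\E_\theta$ to (\ref{mono}) and use (A1). This gives $(\bbeta-\bbeta')^T\E_\theta\bPsi(Y,\bx,\bbeta)\ge0$. Any multiple of a vector $\boldsymbol{v}\perp\bx$ can be added to $\bbeta'$, so $\E_\theta[\boldsymbol{v}^T\bPsi(Y,\bx,\bbeta)]=0$. This holds for all $\theta$, and the Poisson family is complete. Hence $\bPsi(y,\bx,\bbeta)$ is a scalar multiple of $\bx$. By (\ref{mono}), the scalar at $\bbeta$ is at most the scalar at $\bbeta'$ whenever $\bx^T\bbeta<\bx^T\bbeta'$. By continuity, it depends on $\bbeta$ only through $\bx^T\bbeta$.
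\end{proof}

Conversely, (\ref{ridge}) is the gradient of the loss $\int_0^{\bx^T\bbeta}\chi(y,\bx,\theta)d\theta$, which is convex when $\chi$ is nondecreasing. Condition (A4) means that $\chi$ is even in $z$.

\subsection{Efficiency and Sensitivity of the Wald-type Test}

Consider a robust estimating function of the form (\ref{ridge}), with $\chi$ not necessarily monotone. Let $\xi=(\mu-Y)/\sqrt\mu$, and define
\[
w(\bx,\theta)=\E_\theta[\chi\xi],\qquad \sigma^2(\bx,\theta)=\E_\theta[\chi^2],\qquad L(\bx,\theta)=\sup_y\{-\chi(y,\bx,\theta)\}.
\]
The sandwich covariance matrix is $\boldsymbol{\Sigma}=\bJ^{-1}\bK\bJ^{-1}$, where
\[
\bJ=\E[\sqrt\mu\,w\,\bX\bX^T],\qquad \bK=\E[\sigma^2\bX\bX^T],
\]
and all functions are evaluated at $\theta=\bX^T\bbeta$. The Wald-type statistic for (\ref{hyp}) is $n\widehat\beta_z^2/\Sigma_{zz}(\widehat{\bbeta})$. As in Basu et al.\ (2018), we measure its asymptotic relative efficiency (ARE) by the value of $\Sigma_{zz}$ for maximum likelihood divided by its value for $\bPsi$. This is the ratio of the noncentrality parameters under contiguous alternatives.

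For functions of $\bx$, put $\langle f_1,f_2\rangle=\E[Z^2f_1(\bX)f_2(\bX)]$ and $\|f\|^2=\langle f,f\rangle$. The factor $Z^2$ can be dropped for functions of $\bu$ alone, so $\|r_{\bb}\|=1$. Under $H_0$, condition (A4) and the symmetry of $Z$ make $\bJ$ and $\bK$ block diagonal. Hence $\Sigma_{zz}=\|\sigma\|^2/\langle w,\sqrt\mu\rangle^2$. For maximum likelihood $w=\sigma=\sqrt\mu$, and therefore
\begin{equation}
\ARE(\bPsi;\beta_0,\bb)=\frac{\langle w,\sqrt\mu\rangle^2}{\|\sigma\|^2\,\E Y}=\frac{\langle w,r_{\bb}\rangle^2}{\|\sigma\|^2}. \label{ARE}
\end{equation}
The influence function of $\widehat\beta_z$ is $\mathcal{IF}(y,\bx)=-z\chi/\langle w,\sqrt\mu\rangle$. We define the sensitivity of the test as
\begin{equation}
\Gamma(\bPsi;\beta_0,\bb)=\frac{\E\sup_y\mathcal{IF}(y,\bX)^2}{\Sigma_{zz}}=\frac{\|\sup_y|\chi|\,\|^2}{\|\sigma\|^2}\ \ge\ \frac{\|L\|^2}{\|\sigma\|^2}. \label{Gamma}
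\end{equation}
Up to a constant factor, this is the second order influence function of the Wald-type statistic, maximized over the response and averaged over the design. Averaged criteria of this kind go back to Bickel (1984). Lower bounds on $\Gamma$ also apply to the usual sensitivity, in which the supremum is taken over $\bx$ as well.

\begin{remark}\rm
For $\bPsi\in\mathcal{M}$ the sandwich formula needs no further smoothness. By monotonicity, $\sup_y|\bPsi|$ is bounded on a cube of parameter values by its maximum over the vertices, which is square integrable. By (A1),
\[
\E_\theta\chi(Y,\bx,\theta')=\int_\theta^{\theta'}\E_t[\chi(Y,\bx,\theta')(e^t-Y)]\,dt .
\]
Dominated convergence now shows that the expected loss has Hessian $\bJ$ at the true parameter. A convex loss with a locally square integrable gradient, whose expectation has a positive definite Hessian at its minimum, has an asymptotically normal minimizer with covariance $\boldsymbol{\Sigma}$ (Niemiro, 1992). The results below are statements about (\ref{ARE}) and (\ref{Gamma}).
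\end{remark}

The source of the difficulty can now be seen. Efficiency asks for $w$ to be proportional to $\sqrt\mu$, which increases with $\theta$. Convexity makes $L$ nonincreasing in $\theta$, and $L$ controls $w$.

\begin{lemma}\label{LEM:w}
Let $\chi$ be as in Lemma \ref{LEM:ridge}. Then $L$ is nonnegative and nonincreasing in $\theta$, and
\begin{equation}
0\le w\le\sigma,\qquad w^2\le\frac{2}{1-s}\,L^{2s}\sigma^{2-2s}\quad\text{for }0<s<1. \label{wbound}
\end{equation}
\end{lemma}

\begin{proof}
The claims about $L$ hold because $\chi$ has mean zero and is nondecreasing. For $t>\theta$ we have $\E_t\chi(Y,\bx,\theta)\le\E_t\chi(Y,\bx,t)=0$. Differentiating the left side at $t=\theta$ gives $w\ge0$. The Cauchy--Schwarz inequality gives $w\le\sigma$.

For the last bound we use a standard entropy inequality. Suppose that $\E e^{tV}\le e^{t^2/2}$ for all $t>0$, and that $p\ge0$ has mean one. Jensen's inequality gives $t\E[pV]-\E[p\log p]\le t^2/2$ and $\E[p\log p]\le\log\E p^2$. Optimizing over $t$,
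\begin{equation}
\E[pV]\le(2\log\E p^2)^{1/2}. \label{entropy}
\end{equation}
The variable $\xi$ qualifies, since $\log\E_\theta e^{t\xi}=\mu(e^{-t/\sqrt\mu}-1+t/\sqrt\mu)\le t^2/2$. If $L=0$, then $\chi=0$ for all $y$. Otherwise take $p=1+\chi/L$, which gives $w^2\le2L^2\log(1+\sigma^2/L^2)$. Finally, $(1-s)\log(1+v)\le\log(1+v^{1-s})\le v^{1-s}$ for $v\ge0$.
\end{proof}

We shall also use Chebyshev's sum inequality: for two oppositely ordered finite sequences, a weighted mean of their products is at most the product of their weighted means.

\section{The Best Guaranteed Efficiency\label{sec3}}

We first construct a bounded score that is monotone, exactly unbiased, and close to the Pearson residual $\xi$ uniformly in the mean. Clipping and recentring a residual is a familiar device (K\"unsch et al., 1989; Cantoni and Ronchetti, 2001). The point here is to do so without losing monotonicity.

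\begin{lemma}\label{LEM:pearson}
Let $M>6$ and $N(\theta)=M(1+\mu^{-1/2})$. There is a unique $d(\theta)$ such that
\[
\chi_M(y,\theta)=\max\{d(\theta)-y/\sqrt\mu,\ -N(\theta)\}
\]
has mean zero under $\E_\theta$. The function $\chi_M$ is continuous and nondecreasing in $\theta$, and $-N\le\chi_M\le\sqrt\mu$. For every $\theta$ it has $w\ge1-1/M$ and $\sigma\le1+1/M$.
\end{lemma}

\begin{proof}
Let $\Phi(d,\theta)=\E_\theta\max\{d-Y/\sqrt\mu,-N\}$. This function is jointly continuous. As a function of $d$ it is convex and nondecreasing, with limits $-N$ and $+\infty$. It therefore has a unique zero $d(\theta)$, which is continuous in $\theta$.

Write $d=\sqrt\mu-c$. Then the maximum equals $\xi-c+(c-N-\xi)_+$. For $0\le c\le1/M$ we have $N-c\ge N/2$, and so
\[
(c-N-\xi)_+\le\frac{\xi^2}{4(N-c)}\le\frac{\xi^2}{2N}.
\]
Thus $\Phi\ge0$ at $c=0$ and $\Phi<0$ at $c=1/M$, and the zero has $c\in[0,1/M]$. At the zero, $\chi_M-\xi$ is the centred version of $(c-N-\xi)_+$. Hence
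\[
\E_\theta(\chi_M-\xi)^2\le\frac{\E_\theta\xi^4}{4N^2}=\frac{3+1/\mu}{4N^2}\le\frac1{M^2}.
\]
Since $\E_\theta\xi^2=1$, the bounds on $w$ and $\sigma$ follow.

Both $-y/\sqrt\mu$ and $-N$ are nondecreasing in $\theta$, so it remains to prove the same for $d$. Clipping occurs only when $\xi\le-N/2$, an event of probability at most $4/N^2\le4\mu/M^2$. Differentiating the series for $\Phi$ term by term, its right derivative in $\theta$ at $d=d(\theta)$ is at most
\[
-\sqrt\mu\,w+\frac{\E_\theta Y}{2\sqrt\mu}+\frac{M}{2\sqrt\mu}\cdot\frac{4\mu}{M^2}\le\sqrt\mu\Big(\frac3M-\frac12\Big)<0 .
\]
The three terms come from the Poisson probabilities and from the two arguments of the maximum. Therefore $d(\theta')>d(\theta)$ for all $\theta'$ slightly larger than $\theta$. A continuous function with this property at every point is nondecreasing.
\end{proof}

\begin{theorem}\label{THM:exact}
For every design as in Section \ref{sec1} and every nonempty $B\subset\mathbb{R}^q$,
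\[
\sup_{\bPsi\in\mathcal{M}}\ \inf_{\beta_0\in\mathbb{R},\ \bb\in B}\ARE(\bPsi;\beta_0,\bb)=\Lambda_1(B).
\]
The value is the same if $\beta_0$ is restricted to a half-line that is unbounded above.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix $\bPsi\in\mathcal{M}$ and a distribution $\pi$ with positive weights on finitely many $\bb_i\in B$. Abbreviate $g_i=g_{\bb_i}$ and $r_i=r_{\bb_i}$. The null parameter with slope $\bb_i$ and $\E Y=e^t$ has linear predictor $t+\log g_i(\bu)$. Let $w_{t,i}$, $\sigma_{t,i}$ and $L_{t,i}$ denote $w$, $\sigma$ and $L$ at this predictor. Suppose that, for some $\lambda>0$ and some $t_0$,
\begin{equation}
\langle w_{t,i},r_i\rangle\ge\sqrt\lambda\,\|\sigma_{t,i}\|>0\qquad\text{for all $i$ and all }t\ge t_0. \label{assume}
\end{equation}
It suffices to prove that $\lambda\le\|\sum_i\pi_ir_i\|^2$.

By (\ref{assume}), the Cauchy--Schwarz inequality and (\ref{wbound}) with $s=1/2$,
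\[
\lambda\|\sigma_{t,i}\|^2\le\|w_{t,i}\|^2\le4\|L_{t,i}\|\,\|\sigma_{t,i}\|\le4\|L_{t_0,i}\|\,\|\sigma_{t,i}\|.
\]
The norm $\|L_{t_0,i}\|$ is finite by (A2). Hence $\|\sigma_{t,i}\|$, and with it $\|w_{t,i}\|$, is bounded over $t\ge t_0$. For $\delta>0$, define
\[
W_i=\int_{t_0}^\infty e^{-\delta t}w_{t,i}\,dt .
\]
By Minkowski's inequality and (\ref{assume}), we have $0<\|W_i\|<\infty$ and
\begin{equation}
\langle W_i,r_i\rangle\ge\sqrt\lambda\int_{t_0}^\infty e^{-\delta t}\|w_{t,i}\|\,dt\ge\sqrt\lambda\,\|W_i\|. \label{Wi}
\end{equation}
A change of variable gives
\[
W_i=g_i^\delta V_i,\qquad V_i(\bx)=\int_{t_0+\log g_i(\bu)}^\infty e^{-\delta\theta}w(\bx,\theta)\,d\theta .
\]
Since $w\ge0$, the sequences $V_i(\bx)$ and $r_i(\bu)$ are oppositely ordered for each $\bx$. Chebyshev's sum inequality, with weights proportional to $\pi_ig_i^\delta$, yields
\[
\sum_i\pi_iW_ir_i\le\bar r_\delta\sum_i\pi_iW_i,\qquad \bar r_\delta=\frac{\sum_i\pi_ig_i^\delta r_i}{\sum_i\pi_ig_i^\delta}.
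\]
Integrating and using (\ref{Wi}),
\[
\sqrt\lambda\sum_i\pi_i\|W_i\|\le\sum_i\pi_i\langle W_i,\bar r_\delta\rangle\le\|\bar r_\delta\|\sum_i\pi_i\|W_i\|.
\]
Thus $\lambda\le\|\bar r_\delta\|^2$. As $\delta\to0$, the functions $\bar r_\delta$ converge pointwise to $\sum_i\pi_ir_i$ and are dominated by $\max_ir_i$. The upper bound follows.

\emph{Lower bound.} Let $\bar r$ be a finite convex combination of the $r_{\bb}$, $\bb\in B$, and take
\[
\bPsi(y,\bx,\bbeta)=\bar r(\bu)\,\chi_M(y,\bx^T\bbeta)\,\bx .
\]
This function belongs to $\mathcal{M}$ by Lemma \ref{LEM:pearson}. In particular, (A2) follows from the exponential moments of $G$, and (A3) from $w>0$. At every intercept,
\begin{equation}
\ARE(\bPsi;\beta_0,\bb)\ge\Big(\frac{M-1}{M+1}\Big)^2\frac{\langle\bar r,r_{\bb}\rangle^2}{\|\bar r\|^2}. \label{attain}
\end{equation}
We may assume that $\Lambda_1(B)>0$. Let $r^*$ be the element of least norm in the closed convex hull of $\{r_{\bb}:\bb\in B\}$. Then $\|r^*\|^2=\Lambda_1(B)$, and $\langle r^*,r_{\bb}\rangle\ge\|r^*\|^2$ for all $\bb\in B$. Also $|\langle\bar r-r^*,r_{\bb}\rangle|\le\|\bar r-r^*\|$ for all $\bb$. Letting $\bar r\to r^*$ and $M\to\infty$ in (\ref{attain}) completes the proof.
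\end{proof}

\begin{remark}\rm
Distinct slopes give distinct unit vectors $r_{\bb}$, so $\Lambda_1(B)<1$ as soon as $B$ has two points. The likelihood loss is convex and has efficiency one. Any member of $\mathcal{M}$, however large its bound in (A2), has a guaranteed efficiency of at most $\Lambda_1(B)$.
\end{remark}

\section{Efficiency versus Sensitivity at a Fixed Mean\label{sec4}}

Theorem \ref{THM:exact} uses arbitrarily large intercepts and only the finiteness of the sensitivity. We now fix the marginal mean of the response and take the size of the sensitivity into account.

\subsection{A Bound for Every Design}

\begin{theorem}\label{THM:trade}
Fix $t\in\mathbb{R}$, and for each $\bb\in B$ let $\beta_0(\bb)$ be the intercept for which $\E Y=e^t$ under $H_0$. Suppose that $\bPsi\in\mathcal{M}$ has $\Gamma(\bPsi;\beta_0(\bb),\bb)\le\Gamma$ for all $\bb\in B$. Then, for every $0<s<1$,
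\[
\inf_{\bb\in B}\ARE(\bPsi;\beta_0(\bb),\bb)\le\frac{2}{1-s}\,\Gamma^s\Lambda_s(B).
\]
\end{theorem}

\begin{proof}
Fix $\pi$ and let $\Lambda$ be the expectation in (\ref{Lambda}) for this $\pi$. We use the notation of the previous proof without the subscript $t$. Put $p=2s/(1+s)$ and $A_i=\langle L_i^p,g_i^{1/(1+s)}\rangle$. By Lemma \ref{LEM:w}, the sequences $L_i(\bx)$ and $g_i(\bu)$ are oppositely ordered. Chebyshev's sum inequality, followed by H\"older's inequality with exponents $(1+s)/s$ and $1+s$, gives
\[
\sum_i\pi_iA_i\le\sum_i\pi_i\Big\langle L_i^p,\sum_j\pi_jg_j^{1/(1+s)}\Big\rangle\le\Lambda^{1/(1+s)}\sum_i\pi_i\|L_i\|^p .
\]
Hence $A_i^{1+s}\le\Lambda\|L_i\|^{2s}$ for at least one $i$. For this $i$, use (\ref{wbound}) and H\"older's inequality with exponents $2/(1+s)$ and $2/(1-s)$:
\[
\langle w_i,r_i\rangle^2\le\frac2{1-s}\langle L_i^sr_i,\sigma_i^{1-s}\rangle^2\le\frac2{1-s}A_i^{1+s}\|\sigma_i\|^{2-2s}.
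\]
Dividing by $\|\sigma_i\|^2$ and using (\ref{Gamma}), the ARE at $\bb_i$ is at most $2(1-s)^{-1}\Gamma^s\Lambda$. Now take the infimum over $\pi$.
\end{proof}

\subsection{A Family of Clipped Scores}

One family of scores will show both that convexity is responsible for this bound and that the bound has the right exponent. For $h>0$, let $\psi_h(v)=\max\{-h,\min(v,h)\}$ be Huber's function, and set
\[
\chi^{[h]}(y,\theta)=\E_\theta\,\psi_h(Y'-y),
\]
where $Y'$ is Poisson with mean $e^\theta$. For $h\le1$ this is a multiple of the known score based on the mid-distribution function; see the account in Valdora and Yohai (2026).

\begin{lemma}\label{LEM:pair}
The function $\chi^{[h]}$ has mean zero, is continuous in $(h,\theta)$, is nondecreasing in $\theta$ for fixed $h$, and has $\sup_y|\chi^{[h]}|=h$. Moreover:
\begin{enumerate}
\item[i)] $0<\sigma^2\le\sqrt\mu\,w\le\mu$;
\item[ii)] $\sqrt\mu\,w\ge\mu\{1-(6\mu+1)/h^2\}$;
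\item[iii)] $\sigma\ge w\ge h/8$ whenever $\mu\ge\max(1,h^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=Y'-Y$, with $Y$ and $Y'$ independent. Then $D$ is symmetric, $\E D^2=2\mu$ and $\E D^4=12\mu^2+2\mu$. The mean of $\chi^{[h]}$ is $\E\psi_h(D)=0$. Continuity is clear. Monotonicity holds because the Poisson family is stochastically increasing, and $\chi^{[h]}\to-h$ as $y\to\infty$. In particular $\sigma>0$.

Exchanging $Y$ and $Y'$ shows that $\sqrt\mu\,w=\frac12\E[D\psi_h(D)]\le\mu$. The orthogonal projection of $\psi_h(D)$ on the sums of a function of $Y$ and a function of $Y'$ is $\chi^{[h]}(Y,\theta)-\chi^{[h]}(Y',\theta)$. Hence $2\sigma^2\le\E\psi_h(D)^2\le\E[D\psi_h(D)]$, which proves i). Part ii) follows from $D\psi_h(D)\ge D^2-D^4/h^2$.

For iii), put $h'=4\sqrt\mu\ge h$. Then $D\psi_h(D)\ge(h/h')D\psi_{h'}(D)$. Applying ii) to $h'$ gives $\sqrt\mu\,w\ge(h/h')(9\mu/16)\ge h\sqrt\mu/8$.
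\end{proof}

We shall let $h$ depend on $\bu$ or on $\theta$. Under $H_0$ the score then does not involve $z$, and i) gives
\begin{equation}
\ARE=\frac{(\E[\sqrt\mu\,w])^2}{\E[\sigma^2]\,\E Y}\ge\frac{\E[\sqrt\mu\,w]}{\E Y},\qquad \Gamma=\frac{\E[h^2]}{\E[\sigma^2]}. \label{pairARE}
\end{equation}

\begin{corollary}\label{COR:nonconvex}
For each $0<\eta<1$ there is a loss, not depending on $G$, whose gradient is a robust estimating function with
\[
\ARE\ge1-\eta,\qquad \Gamma\le\frac{7}{\eta(1-\eta)^2}
\]
at every null parameter for which $\E Y\ge1$.
\end{corollary}

\begin{proof}
Take $h^2=(6\mu+1)/\eta$. By ii), $\sigma\ge w\ge(1-\eta)\sqrt\mu$. Both bounds follow from (\ref{pairARE}).
\end{proof}

The clipping level in this corollary grows like $\sqrt\mu$, as in Cantoni and Ronchetti (2001). This growth is exactly what convexity forbids.

\subsection{The Exact Exponent}

Let $U_1,\ldots,U_q$ be IID copies of a nondegenerate symmetric variable $U$ with all exponential moments. Fix $a>0$ and $\beta_0\ge0$, and let $B_q=\{-a,a\}^q$, so that only the signs of the nuisance slopes are unspecified. The best efficiency of a convex loss with sensitivity at most $\Gamma$ is
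\[
e_q(\Gamma)=\sup\Big\{\min_{\bb\in B_q}\ARE(\bPsi;\beta_0,\bb):\ \bPsi\in\mathcal{M},\ \max_{\bb\in B_q}\Gamma(\bPsi;\beta_0,\bb)\le\Gamma\Big\}.
\]
For $0\le s\le1$, put $v=aU/(1+s)$ and
\[
F(s)=\log\E\cosh(aU)-\log\E\cosh^{1+s}v .
\]
Differentiation gives
\begin{equation}
F'(s)=\frac{\E[(v\tanh v-\log\cosh v)\cosh^{1+s}v]}{\E\cosh^{1+s}v}, \label{Fprime}
\end{equation}
which is continuous and positive. Let $C=F'(0)$.

\begin{theorem}\label{THM:exponent}
In this setting, suppose that $\Gamma_q>128$ and $q^{-1}\log\Gamma_q\to R\in[0,\infty)$. Then
\[
\lim_{q\to\infty}-\frac1q\log e_q(\Gamma_q)=\mathcal{E}(R),\qquad\text{where}\quad \mathcal{E}(R)=\max_{0\le s\le1}\{F(s)-sR\}.
\]
If $R<C$, then $\mathcal{E}(R)>0$. If $R>C$, then $e_q(\Gamma_q)\to1$.
\end{theorem}

\begin{proof}
All slopes in $B_q$ give the same value of $\E Y$, and the uniform distribution in (\ref{Lambda}) shows that $\Lambda_s(B_q)\le e^{-qF(s)}$. By Theorem \ref{THM:trade} and the continuity of $F$,
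\[
\liminf_{q\to\infty}-q^{-1}\log e_q(\Gamma_q)\ge\mathcal{E}(R).
\]
Since $F(0)=0$, we have $\mathcal{E}(R)>0$ for $R<C$.

For the reverse inequality, choose $s\in[0,1]$ and $\tau>0$, and use the score $\chi^{[h]}$ with
\[
h(\bu)^2=e^{\beta_0}\Big\{\tau\prod_{l=1}^q\cosh\frac{au_l}{1+s}\Big\}^{1+s}.
\]
As $h$ does not depend on $\theta$, the estimating function belongs to $\mathcal{M}$. By symmetry, its efficiency and its sensitivity are the same at all $\bb\in B_q$. Fix one such $\bb$, and define
\[
v_l=\frac{b_lU_l}{1+s},\qquad \ell=\prod_{l=1}^q\frac{e^{v_l}}{\cosh v_l},\qquad H=\E[h^2].
\]
Then
\begin{equation}
\frac{\mu}{h^2}=\Big(\frac\ell\tau\Big)^{1+s},\qquad H=\tau^{1+s}e^{-qF(s)}\,\E Y. \label{muh}
\end{equation}
Let $dQ=h^2dG/H$ and $dP=\ell\,dQ$. By symmetry, $\E[e^{v}\cosh^sv]=\E\cosh^{1+s}v$, so both are probability measures. Under $P$ the $v_l$ are IID, with density proportional to $e^v\cosh^sv$ relative to their original law. Thus $\log\ell$ is a sum of $q$ IID terms with finite positive variance. By symmetry and (\ref{Fprime}), each term has mean $F'(s)$.

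If $\ell\ge1$, then $\bb^T\bU\ge0$ and so $\mu\ge1$. By (\ref{muh}), part iii) of Lemma \ref{LEM:pair} therefore applies on the event $\{\ell\ge\max(1,\tau)\}$. We distinguish three cases.

\emph{Case 1: $R<F'(1)$.} Take $s=1$, put $\tau_1=e^{qF'(1)}$, and let $0<\tau\le\tau_1$. By iii) and (\ref{muh}),
\[
\E[\sqrt\mu\,w]\ge\frac18\E[h\sqrt\mu;\,\ell\ge\tau_1]=\frac{H}{8\tau}P(\ell\ge\tau_1).
\]
Write $\Gamma(\tau)=H/\E[\sigma^2]$ for the sensitivity. Then (\ref{pairARE}) and (\ref{muh}) give
\begin{equation}
\ARE\ge\frac{P(\ell\ge\tau_1)^2}{64}\,\Gamma(\tau)\,e^{-qF(1)}. \label{linear}
\end{equation}
The measures $P$ and $Q$ do not depend on $\tau$, and $P(\ell\ge\tau_1)\to1/2$ by the central limit theorem.

The function $\Gamma(\tau)$ is continuous, by dominated convergence. Since $\sigma^2\le\min(\mu,h^2)\le h^2\ell/\tau$, we have $\Gamma(\tau_1)\ge\tau_1>\Gamma_q$ for large $q$. On the other hand, iii) gives
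\[
\frac1{\Gamma(\tau)}\ge\frac1{64}Q(\bb^T\bU\ge0,\ \ell\ge\tau).
\]
Under $Q$ the vector $\bU$ is symmetric, so $\limsup_{\tau\to0}\Gamma(\tau)\le128$. Hence some $\tau\in(0,\tau_1]$ has $\Gamma(\tau)=\Gamma_q$. By (\ref{linear}),
\[
\limsup_{q\to\infty}-q^{-1}\log e_q(\Gamma_q)\le F(1)-R\le\mathcal{E}(R).
\]

\emph{Case 2: $F'(1)\le R\le C$.} As $\mathcal{E}$ is continuous, it suffices to bound the upper limit by $\mathcal{E}(R')$ for each $0<R'<R$. If $R'<F'(1)$, this follows from Case 1 with sensitivity $e^{qR'}$. Otherwise choose $s$ with $F'(s)=R'$, and take $\tau=e^{qR'}$. By the central limit theorem, the event $A=\{\tau\le\ell\le\tau e^{\sqrt q}\}$ has $P$-probability bounded away from zero. Hence $Q(A)\ge\tau^{-1}e^{-O(\sqrt q)}$. On $A$ we have $\sigma^2\ge h^2/64$ and $\sqrt\mu\,w\ge h^2/8$. By (\ref{pairARE}) and (\ref{muh}),
\[
\Gamma\le\frac{64}{Q(A)}\le e^{qR'+O(\sqrt q)},\qquad
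\ARE\ge\frac{H\,Q(A)}{8\,\E Y}\ge e^{-q\{F(s)-sR'\}-O(\sqrt q)}.
\]
The sensitivity is below $\Gamma_q$ for large $q$, and $F(s)-sR'\le\mathcal{E}(R')$.

\emph{Case 3: $R>C$.} Take $s=0$ and $\tau=e^{qR'}$ with $C<R'<R$. Now $dP=\mu\,dG/\E Y$ and $h^2\ge\tau$. By ii) and the law of large numbers for $\log\ell$,
\[
\frac{\E[\sqrt\mu\,w]}{\E Y}\ge\int\Big(1-\frac{6\ell+1}{\tau}\Big)_+dP\longrightarrow1 .
\]
Thus the ARE tends to one. Also $\E[\sigma^2]\ge(\E[\sqrt\mu\,w])^2/\E Y=(1-o(1))\E Y$. The sensitivity is therefore at most $(1+o(1))\tau$, which is below $\Gamma_q$ for large $q$.
\end{proof}

The function $\mathcal{E}$ is the random coding exponent of Gallager (1965) for the channel that sends $\pm a$ to the law of $U$ tilted by $e^{\pm aU}$. The sensitivity plays the part of the number of codewords, and the efficiency that of the error probability. At $R=0$ the exponent is $F(1)$. Thus any fixed bound on the sensitivity above $128$, imposed at a single intercept, gives the same exponential rate as Theorem \ref{THM:exact}.

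\section{Application: Poisson Regression with Normal Covariates\label{sec5}}

Let $(\bU^T,Z)^T$ be standard normal, as in the simulations of Basu et al.\ (2018). The reweighted law of $\bU$ is then normal with mean $\bb$ and identity covariance, and
\[
\langle r_{\bb},r_{\bb'}\rangle=e^{-|\bb-\bb'|^2/8}.
\]

\begin{corollary}\label{COR:normal}
Let $0<a\le2$ and $\{-a,a\}^q\subset B\subset[-a,a]^q$. Then
\[
\sup_{\bPsi\in\mathcal{M}}\ \inf_{\beta_0\in\mathbb{R},\ \bb\in B}\ARE(\bPsi;\beta_0,\bb)=\Big(\frac{1+e^{-a^2/2}}{2}\Big)^q .
\]
\end{corollary}

\begin{proof}
Let $\bar r$ be the average of $r_{\bb}$ over the vertices of the cube. Then
\[
\langle\bar r,r_{\bb}\rangle=\prod_{l=1}^q\kappa(b_l),\qquad \kappa(b)=e^{-(a^2+b^2)/8}\cosh(ab/4).
\]
The function $\kappa$ is even, and $(\log\kappa)'(b)\le-b/4+a^2b/16\le0$ for $b\ge0$. Hence $\langle\bar r,r_{\bb}\rangle\ge\kappa(a)^q=\|\bar r\|^2$ on the cube. By the Cauchy--Schwarz inequality, every convex combination of the $r_{\bb}$ has norm at least $\|\bar r\|$. Thus $\Lambda_1(B)=\kappa(a)^q$, and Theorem \ref{THM:exact} applies.
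\end{proof}

We compare this value with the MDPDE with tuning parameter $\alpha>0$. Its score $\chi$ is the centred version of $(\mu-y)f_\theta(y)^\alpha$, where $f_\theta$ is the Poisson probability function. The quantity $\sqrt\mu f_\theta(y)$ is bounded. By the local limit theorem, $(\xi,\sqrt\mu f_\theta(Y))$ converges in law to $(V,\varphi(V))$ as $\mu\to\infty$, where $V$ is standard normal with density $\varphi$. As $\xi^2$ is uniformly integrable for $\mu\ge1$,
\[
\mu^{(\alpha-1)/2}w\to(2\pi)^{-\alpha/2}(1+\alpha)^{-3/2},\qquad \mu^{\alpha-1}\sigma^2\to(2\pi)^{-\alpha}(1+2\alpha)^{-3/2}.
\]
Both left sides are bounded over $\mu>0$. Dominated convergence in (\ref{ARE}) gives
\begin{equation}
\lim_{\beta_0\to\infty}\ARE=\frac{(1+2\alpha)^{3/2}}{(1+\alpha)^3}\,e^{-\alpha^2|\bb|^2/4}. \label{dpd}
\end{equation}
Theorem \ref{THM:exact} holds on every half-line of large intercepts, so (\ref{dpd}) can be compared directly with Corollary \ref{COR:normal}. Table \ref{TAB} makes this comparison. The column $q=9$ corresponds to the larger simulation design of Basu et al.\ (2018), which has ten normal covariates with coefficients in $[-1,1]$, when one of the ten is tested.

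\begin{table}[h]
\caption{Efficiency guaranteed over $\bb\in\{-1,1\}^q$ for large intercepts, with standard normal covariates.}
\label{TAB}
\centering
\begin{tabular}{|l|ccccc|}\hline
$q$ & 1 & 3 & 9 & 20 & 50\\\hline
Supremum over $\mathcal{M}$ & 0.803 & 0.518 & 0.139 & 0.013 & 0.00002\\
MDPDE, $\alpha=0.1$ & 0.985 & 0.980 & 0.966 & 0.939 & 0.872\\
MDPDE, $\alpha=0.3$ & 0.901 & 0.861 & 0.752 & 0.587 & 0.299\\\hline
\end{tabular}
\end{table}

Finally, we show that the exponential loss under the normal design is not caused by the symmetry condition (A4). For a single restriction on $\bc^T\bbeta$, the ARE is $\bc^T\boldsymbol{I}^{-1}\bc/\bc^T\boldsymbol{\Sigma}\bc$, where $\boldsymbol{I}=\E[\mu\bX\bX^T]$ is the Fisher information.

\begin{corollary}
Let the design be standard normal, and suppose that $\Lambda=\Lambda_1(B)$ lies in $(0,e^{-1/2})$. Let $\bPsi$ meet all the requirements for $\mathcal{M}$ except possibly (A4). Then the infimum of its ARE over all $\bc\ne\boldsymbol{0}$ and all parameters with $\bb\in B$ and $\beta_z=0$ is at most $\Lambda\{1+2\log(1/\Lambda)\}$.
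\end{corollary}

\begin{proof}
Put $j=\sqrt\mu\,w$ and $\varrho=(\E j)^2/(\E[\sigma^2]\,\E Y)$. The proof of the upper bound in Theorem \ref{THM:exact} does not use (A4), and it remains valid when the factor $Z^2$ is omitted from the inner product. It shows that the infimum of $\varrho$ over these parameters is at most $\Lambda$.

Take $\bc=\E[j\bX]$, the first column of $\bJ$, so that $\bc^T\boldsymbol{\Sigma}\bc=\E[\sigma^2]$. Let $\boldsymbol{\Delta}$ be the difference between the means of $(\bU^T,Z)^T$ under $j\,dG/\E j$ and under $g_{\bb}\,dG$. The second law is normal with identity covariance, so
\[
\bc^T\boldsymbol{I}^{-1}\bc=(\E j)^2(1+|\boldsymbol{\Delta}|^2)/\E Y .
\]
The density of the first law with respect to the second has second moment $\E Y\,\E[w^2]/(\E j)^2\le1/\varrho$. Applying (\ref{entropy}) in the direction of $\boldsymbol{\Delta}$ gives $|\boldsymbol{\Delta}|^2\le2\log(1/\varrho)$. The ARE for $\bc$ is thus at most $\varrho\{1+2\log(1/\varrho)\}$. This function is continuous and increasing on $(0,e^{-1/2})$, and the result follows.
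\end{proof}

\section{Conclusion and discussions\label{sec6}}

The local minima noted by Basu et al.\ (2018) cannot be removed by passing to a convex, conditionally Fisher consistent loss without a cost in efficiency or in robustness. Within the class $\mathcal{M}$ the best guaranteed efficiency is exactly $\Lambda_1(B)$. For IID symmetric covariates with slopes $\pm a$, the whole exponential trade-off with sensitivity is given by Theorem \ref{THM:exponent}. The efficiency of the MDPDE can be improved if nonconvexity is accepted: the limit (\ref{dpd}) decays with $|\bb|$, while the guarantee of Corollary \ref{COR:nonconvex} does not.

The bounds are worst-case statements over the nuisance parameters. They concern asymptotic variances, so in Theorem \ref{THM:exponent} the sample size tends to infinity before $q$ does. The upper bounds on efficiency also cover procedures that bound the influence of leverage points. The constructions that match them are designed for outlying responses only.

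Two kinds of procedure lie outside our results. The first chooses its weights or clipping levels from a pilot estimate of $\bbeta$ and then solves a second convex problem. Our bounds show that a single convex loss in $\mathcal{M}$, fixed in advance, cannot replace such a step. The second is Fisher consistent only after averaging over a known design $G$. Lemma \ref{LEM:ridge} does not apply to such losses, and we do not know whether they can exceed $\Lambda_1(B)$.

\end{document}
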